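# VISCOSITY APPROXIMATIONS WITH SET-VALUED CONTRACTIVE MAPPINGS FOR FIXED POINT PROBLEMS AND SPLIT VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Shukla used an inertial viscosity algorithm, driven by a single-valued contraction, to find a common solution of a general split variational inclusion problem and a fixed point problem for demimetric mappings in Hilbert spaces. We replace the contraction by a set-valued mapping with nonempty closed values and a concave Hausdorff modulus of continuity $\varphi(t)<t$ such that
$$\int_0^1\frac{t^3\,dt}{(t-\varphi(t))^2}<\infty .$$
With a selection rule that projects onto accumulated half-spaces, and with the usual bounds on the parameters, the algorithm converges strongly to a solution of the associated set-valued variational inequality. In dimension at least two, the integral condition is also necessary among moduli for which $t-\varphi(t)$ is regularly varying, or is $O(t^p)$ with $p>5/3$. If it fails for such a modulus, there is a mapping with that modulus, with unbounded values, that has no fixed point.

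*Key words and phrases:* Split variational inclusion problem; Demimetric mapping; Viscosity approximation; Set-valued contraction.

2020 *Mathematics Subject Classification.* 47H10, 47H09, 47H04, 47J25.

## 1. Introduction

In 2000, Moudafi [13] proposed to select a fixed point of a nonexpansive mapping by mixing its iterates with the values of a contraction. This viscosity method is now a common way of obtaining strong convergence for split problems.

Let $\Sigma_1,\Sigma_2$ be real Hilbert spaces and $\Upsilon:\Sigma_1\to\Sigma_2$ a bounded linear mapping. Let $\chi_i:\Sigma_1\to2^{\Sigma_1}$ and $\Xi_i:\Sigma_2\to2^{\Sigma_2}$, $i=1,\dots,N$, be maximal monotone. The general split variational inclusion problem asks for a point of
$$\Theta=\{\zeta\in\Sigma_1:\ 0\in\chi_i(\zeta),\ 0\in\Xi_i(\Upsilon\zeta),\ i=1,\dots,N\}.$$
In 2012, Byrne et al. [4] treated the case $N=1$ by iterating
$$T=J^{\chi_1}_\beta\big[I-\lambda\Upsilon^*(I-J^{\Xi_1}_\beta)\Upsilon\big],\qquad J^\chi_\beta=(I+\beta\chi)^{-1}.$$
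Kazmi and Rizvi [8] added a nonexpansive mapping $\Lambda$ and a contraction $F$:
$$\zeta_{n+1}=\alpha_nF(\zeta_n)+(1-\alpha_n)\Lambda T\zeta_n .$$
Pan and Wang [15] gave an inertial version for general $N$. In 2024, Patel and Shukla [16, Theorem 3.1] replaced $\Lambda$ by finitely many mappings $\Lambda_i$ of the following class.

**Definition 1.1** ([20]). Let $\xi<1$. A mapping $\Lambda:\Sigma_1\to\Sigma_1$ with nonempty fixed point set $\operatorname{Fix}(\Lambda)$ is *$\xi$-demimetric* if
$$\langle x-p,x-\Lambda x\rangle\ge\tfrac{1-\xi}{2}\|x-\Lambda x\|^2\qquad(x\in\Sigma_1,\ p\in\operatorname{Fix}(\Lambda)).$$

As in the proof in [16], the inner product here is the given one. The limit in [16] is the point $\zeta^\dagger=P_\Omega F(\zeta^\dagger)$, where $\Omega=\Theta\cap\bigcap_i\operatorname{Fix}(\Lambda_i)$. Related theorems for quasi-nonexpansive and demicontractive mappings appear in [1, 3].

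The hypothesis on $F$ has also been weakened. Suzuki [19] allowed Meir–Keeler contractions, which on convex sets are the Rakotch mappings; see Kohlenbach and Pinto [9]. In Euclidean space, Cegielski et al. [5] treated continuous strongly monotone operators in place of $I-F$. In these results $F$ is single-valued and the solution is unique. We consider the set-valued case.

**Definition 1.2.** A *gauge* is a concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)<t$ for $t>0$. A *$\varphi$-contraction* is a mapping $F:\Sigma_1\to2^{\Sigma_1}$ with nonempty closed values such that
$$\operatorname{dist}(u,F(y))\le\varphi(\|x-y\|)\qquad(x,y\in\Sigma_1,\ u\in F(x)).$$

For $\varphi(t)=\rho t$ these are the contractions of Nadler and Covitz [6, 14]. The values need not be convex, compact or bounded. There need not be a continuous selection, as $F(re^{i\theta})=\{\pm\rho re^{i\theta/2}\}$ in the plane shows. Arbitrary selections can destroy convergence even for $F\equiv\{-1,1\}$.

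For nonlinear gauges, even the existence of a solution is in question. In complete metric spaces, fixed points exist if the values are compact (Reich [17]) or if the iterates of the gauge satisfy $\sum_k\varphi^k(t)<\infty$ (Węgrzyk [22]; see also [7, 12]). Our hypothesis is
$$\int_0^1\frac{t^3}{(t-\varphi(t))^2}\,dt<\infty. \tag{1.1}$$

Theorem 3.1 extends the theorem of Patel and Shukla, with the parameter bounds stated there, to every $\varphi$-contraction satisfying (1.1). It uses a selection rule with memory. Theorem 3.2 shows that (1.1) is necessary when $\dim\Sigma_1\ge2$ and $t-\varphi(t)=O(t^p)$ for some $p>5/3$.

For $\varphi(t)=t-t^2\log^b(1/t)$ near $0$, the exact range in dimension at least two is therefore $b>1/2$, whereas the summability condition requires $b>1$. To our knowledge, the convergence theorem is new already for linear gauges, and the existence statement is new beyond the summable range.

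## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $\rightharpoonup$ for weak convergence.

**Lemma 2.1** ([2]). *The following hold in a real Hilbert space.*

(i) *If $\chi$ is maximal monotone and $\beta>0$, then $J^\chi_\beta$ and $I-J^\chi_\beta$ are firmly nonexpansive, and $\operatorname{Fix}(J_\beta^\chi)=\chi^{-1}(0)$ is closed and convex. If $x_n\rightharpoonup x$, $v_n\to0$ and $v_n\in\chi(x_n)$, then $0\in\chi(x)$.*

(ii) *We have $\langle w-P_Cw,y-P_Cw\rangle\le0$ for $y\in C$, and*
$$\|P_Cw-P_Cw'\|^2+\|(I-P_C)w-(I-P_C)w'\|^2\le\|w-w'\|^2 .$$

(iii) *If closed convex sets $C_1\supset C_2\supset\cdots$ have nonempty intersection $C$, then $P_{C_n}w\to P_Cw$ for every $w$.*

The fixed point set of a demimetric mapping is closed and convex, since it consists exactly of the points $p$ that satisfy the inequality of Definition 1.1 for all $x$. Thus $\Omega$ is closed and convex.

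**Lemma 2.2** ([23]). *Let $\Pi_n\ge0$, $c_n\in(0,1)$ and $\sum c_n=\infty$. If $\Pi_{n+1}\le(1-c_n)\Pi_n+o(c_n)$, then $\Pi_n\to0$.*

A gauge is continuous and nondecreasing, and
$$\kappa(t)=1-\varphi(t)/t\in(0,1]$$
is continuous and nondecreasing on $(0,\infty)$. Condition (1.1) reads $\int_0^1t\,\kappa(t)^{-2}dt<\infty$.

Put $\bar\varphi(t)=(t+\varphi(t))/2$. A $\varphi$-contraction $F$ has closed graph. Moreover, for $w\in F(x)$ and any $x'$ there is $w'\in F(x')$ with $\|w'-w\|\le\bar\varphi(\|x'-x\|)$.

For the rest of this section assume (1.1), and set
$$r_j=\sup\big(\{0\}\cup\{t>0:\kappa(t)\le10/j\}\big).$$
If $j>10/\kappa(1)$, then $r_j\le1$. Also, $0<t<r_j$ implies $j\le10/\kappa(t)$. Writing $r_j^2=\int_0^{r_j}2t\,dt$, we obtain
$$\sum_{j>10/\kappa(1)}jr_j^2\le\int_0^12t\Big(\frac{10}{\kappa(t)}\Big)^2dt<\infty. \tag{2.1}$$

The next lemma is the main new estimate. It combines Nadler's choice of successive values [14] with a Halpern-type step whose anchor has the *negative* weight $-1/j$. Weighted quadratic estimates are familiar for the ordinary Halpern iteration [10]. Here such an estimate confines the iterates without bounding the length of their path.

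**Lemma 2.3.** *Let $C\subset\Sigma_1$ be nonempty, closed and convex. Let $2\le m\le M$ be integers with $m>10/\kappa(1)$, and let $\tau\ge0$. Suppose that the triples $(x_j,w_j,v_j)$, $m\le j\le M$, satisfy $\|v_j-P_Cw_j\|\le\tau$ and, for $j<M$,*
$$x_{j+1}=v_j+\frac{v_j-v_m}{j},\qquad\|w_{j+1}-w_j\|\le\bar\varphi(\|x_{j+1}-x_j\|).$$
*Define $B\ge0$ by $B^2=m^2\|x_m-v_m\|^2+5\sum_{j>m}jr_j^2+36M^4\tau^2$. Then*
$$\|w_j-w_m\|\le2B,\qquad\|x_j-v_j\|\le3B/j\qquad(m\le j\le M).$$

*Proof.* Define $x_{M+1}$ by the same formula. Put
$$c_j=\frac j{j+1},\qquad\tilde x_j=x_j-v_m,\qquad g_j=w_j-v_j,$$
$$E_j=j(j-1)\|x_{j+1}-x_j\|^2+c_j\|\tilde x_{j+1}\|^2 .$$
Then $v_j-v_m=c_j\tilde x_{j+1}$ and $E_m=m(m-1)\|x_m-v_m\|^2$.

Let $m<j\le M$ and $t=\|x_j-x_{j-1}\|$. Apply the identity
$$\|\alpha y-\beta x\|^2=\alpha\beta\|y-x\|^2+(\alpha-\beta)(\alpha\|y\|^2-\beta\|x\|^2)$$
to $v_j-v_{j-1}=c_j\tilde x_{j+1}-c_{j-1}\tilde x_j$. Since $c_j-c_{j-1}=\frac1{j(j+1)}$ and $c_jc_{j-1}=\frac{j-1}{j+1}$, it gives
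$$j(j+1)\|v_j-v_{j-1}\|^2=E_j-E_{j-1}+(j-1)(j-2)t^2. \tag{2.2}$$

In $\Sigma_1\times\Sigma_1$, the pair $(v_j,g_j)$ lies within $\sqrt2\tau$ of $(P_Cw_j,(I-P_C)w_j)$. Hence Lemma 2.1(ii) yields
$$\|v_j-v_{j-1}\|^2+\|g_j-g_{j-1}\|^2\le(\bar\varphi(t)+3\tau)^2\le\Big(1+\frac1j\Big)\bar\varphi(t)^2+9(j+1)\tau^2 .$$
We have $\bar\varphi(t)^2\le t^2(1-\kappa(t)/2)$, where terms containing $t^2$ are zero if $t=0$. Multiplying by $j(j+1)$ and using (2.2), we get
$$
\begin{aligned}
E_j-E_{j-1}+j(j+1)\|g_j-g_{j-1}\|^2
&\le(j+1)^2\bar\varphi(t)^2-(j-1)(j-2)t^2+36j^3\tau^2\\
&\le jt^2\big(5-\tfrac12j\kappa(t)\big)+36j^3\tau^2\\
&\le5jr_j^2+36j^3\tau^2 .
\end{aligned}
$$
The last step holds because the bracket is negative when $t>r_j$. Summation gives
$$E_j+\sum_{i=m+1}^ji(i+1)\|g_i-g_{i-1}\|^2\le B^2\qquad(m\le j\le M).$$

It follows that $\|v_j-v_m\|=c_j\|\tilde x_{j+1}\|\le B$. The Cauchy–Schwarz inequality and $\sum_i\frac1{i(i+1)}\le1$ give $\|g_j-g_m\|\le B$. Therefore $\|w_j-w_m\|\le2B$.

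Finally, $v_j-x_j=(x_{j+1}-x_j)-\tilde x_{j+1}/(j+1)$, so
$$\|v_j-x_j\|\le\frac B{\sqrt{j(j-1)}}+\frac B{\sqrt{j(j+1)}}\le\frac{3B}j .\qquad\blacksquare$$

We now run this iteration in stages. By (2.1), we can fix integers $10/\kappa(1)<m_0\le m_1\le\cdots$ with $5\sum_{j>m_s}jr_j^2\le4^{-s}$. Put
$$M_s=12m_{s+1},\qquad\tau_s=\frac{2^{-s}}{6M_s^2},\qquad k_0=0,\qquad k_{s+1}=k_s+M_s-m_s .$$
For $k_s\le k<k_{s+1}$ let $\tau(k)=\tau_s$. These numbers depend only on $\varphi$.

**Definition 2.4.** Fix a $\varphi$-contraction $F$, a point $x_0\in\Sigma_1$ and $w_0\in F(x_0)$. A *$C$-chain* is a finite or infinite list of triples $(x_k,w_k,v_k)$, $k=0,1,\dots$, such that
$$w_k\in F(x_k),\qquad\|v_k-P_Cw_k\|\le\tau(k),$$
and such that consecutive triples satisfy, for $k_s\le k<k_{s+1}$,
$$x_{k+1}=v_k+\frac{v_k-v_{k_s}}{m_s+k-k_s},\qquad\|w_{k+1}-w_k\|\le\bar\varphi(\|x_{k+1}-x_k\|). \tag{2.3}$$

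Every finite $C$-chain can be extended: choose $x_{k+1}$ and $w_{k+1}\in F(x_{k+1})$ by (2.3), and put $v_{k+1}=P_Cw_{k+1}$.

**Lemma 2.5.** *Consider a $C$-chain and let $A\ge\max\{2,m_0\|x_0-v_0\|\}$. For every index $k\ge k_s$ of the chain,*
$$\|w_k-w_{k_s}\|\le8A2^{-s},\qquad\|x_k-v_k\|\le3A2^{-s}. \tag{2.4}$$
*If the chain is infinite, then $w_k$ converges strongly to a point $w^\dagger\in F(P_Cw^\dagger)$.*

*Proof.* Apply Lemma 2.3 to the triples with indices in $[k_s,k_{s+1}]$, relabelled from $m_s$. The last stage may be incomplete. With $a_s=m_s\|x_{k_s}-v_{k_s}\|$, the constant of that lemma satisfies $B_s\le a_s+2^{1-s}$. If the stage is complete, then
$$a_{s+1}\le3m_{s+1}B_s/M_s=B_s/4 .$$
By induction, $a_s\le A2^{-s}$ and $B_s\le2A2^{-s}$. Lemma 2.3 and summation over the stages give (2.4).

For an infinite chain, (2.4) shows that $w_k$ converges to some $w^\dagger$. Then $v_k\to P_Cw^\dagger$, and hence $x_k\to P_Cw^\dagger$. The graph of $F$ is closed, so $w^\dagger\in F(P_Cw^\dagger)$. ∎

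## 3. Main results

Let $\Upsilon,\chi_i,\Xi_i$ be as in Section 1. Let $\Lambda_1,\dots,\Lambda_N$ be $\xi$-demimetric, with each $I-\Lambda_i$ demiclosed at $0$. This means that $x_n\rightharpoonup x$ and $x_n-\Lambda_ix_n\to0$ imply $\Lambda_ix=x$. Assume $\Omega\ne\emptyset$. We seek
$$\zeta^\dagger\in\Omega,\quad w^\dagger\in F(\zeta^\dagger)\quad\text{with}\quad\langle w^\dagger-\zeta^\dagger,p-\zeta^\dagger\rangle\le0\quad(p\in\Omega). \tag{3.1}$$
The inequality says that $\zeta^\dagger=P_\Omega w^\dagger$.

Given $\zeta_0,\zeta_1\in\Sigma_1$, the algorithm is that of [16], with $F(\zeta_n)$ replaced by one of its elements:
$$
\begin{cases}
\eta_n=\zeta_n+\theta_n(\zeta_n-\zeta_{n-1}),\\
f_{i,n}=(I-J^{\Xi_i}_{\beta_{i,n}})\Upsilon\eta_n,\qquad y_{i,n}=\eta_n-\lambda_{i,n}\Upsilon^*f_{i,n},\\
z_{i,n}=J^{\chi_i}_{\beta_{i,n}}y_{i,n},\qquad\varpi_n=\sum_{i=1}^N\gamma_{i,n}z_{i,n},\\
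\vartheta_n=\delta_n\varpi_n+\frac{1-\delta_n}N\sum_{i=1}^N\big((1-q_n)I+q_n\Lambda_i\big)\varpi_n,\\
\zeta_{n+1}=\alpha_nu_n+(1-\alpha_n)\vartheta_n,\qquad u_n\in F(\zeta_n).
\end{cases}\tag{3.2}
$$
We assume that, for some $a\in(0,1)$ and all $i,n$:

(i) $|\theta_n|\,\|\zeta_n-\zeta_{n-1}\|\le\varepsilon_n$, where $\varepsilon_n=o(\alpha_n)$;

(ii) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sigma_n:=(1-\delta_n)q_n\in[a,1-\xi-a]$;

(iii) $\sum_i\gamma_{i,n}=1$, $\ \gamma_{i,n},\beta_{i,n},\lambda_{i,n}\ge a$, and $\lambda_{i,n}\|\Upsilon^*f_{i,n}\|^2\le(2-a)\|f_{i,n}\|^2$.

Condition (iii) allows step sizes in a compact subinterval of $(0,2/\|\Upsilon\|^2)$, as well as self-adaptive step sizes of the type introduced in [11].

**Selection rule.** Put
$$D_n=a\sum_{i=1}^N\gamma_{i,n}\big(\lambda_{i,n}\|f_{i,n}\|^2+\|z_{i,n}-y_{i,n}\|^2\big)+\frac{a^2}N\sum_{i=1}^N\|\varpi_n-\Lambda_i\varpi_n\|^2,$$
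$$C_n=\{p\in\Sigma_1:\ \|\vartheta_j-p\|^2\le\|\eta_j-p\|^2-D_j,\ 1\le j\le n\}.$$
Each inequality defining $C_n$ is affine in $p$, and $C_n$ is known before $u_n$ is chosen. We maintain a $C_n$-chain with indices $0,\dots,n$, starting from the single triple $(x_0,w_0,w_0)$ for $C_0=\Sigma_1$. At step $n$ we do the following.

1. Find the first stored index $k$, if any, with $\|v_k-P_{C_n}w_k\|>\tau(k)$. Replace $v_k$ by $P_{C_n}w_k$ and delete all later triples.
2. Extend the chain to index $n$, taking $v_k=P_{C_n}w_k$ in each new triple. Let $w^{(n)}$ be the middle entry of the last triple.
3. Choose $u_n\in F(\zeta_n)$ with $\|u_n-w^{(n)}\|\le\operatorname{dist}(w^{(n)},F(\zeta_n))+1/n$.

The sets $C_n$ are of the kind used in the shrinking projection method [21]. The deletion step borrows the idea of finite injury arguments from computability theory.

**Theorem 3.1.** *Let the data be as above, with $\Omega\ne\emptyset$, and assume* (i)–(iii). *Let $F$ be a $\varphi$-contraction whose gauge satisfies* (1.1). *Then problem* (3.1) *has a solution. Moreover, the sequences $\{\zeta_n\}$ and $\{u_n\}$ generated by* (3.2) *and the selection rule converge strongly to points $\zeta^\dagger$ and $w^\dagger$ that solve* (3.1).

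*Proof.* **Step 1: $\Omega\subset C_n$ for every $n$.** Let $p\in\Omega$. By Lemma 2.1(i), $\langle f_{i,n},\Upsilon\eta_n-\Upsilon p\rangle\ge\|f_{i,n}\|^2$. Together with (iii) and the firm nonexpansiveness of $J^{\chi_i}_{\beta_{i,n}}$, this gives
$$
\begin{aligned}
\|z_{i,n}-p\|^2&\le\|y_{i,n}-p\|^2-\|z_{i,n}-y_{i,n}\|^2\\
&\le\|\eta_n-p\|^2-a\lambda_{i,n}\|f_{i,n}\|^2-\|z_{i,n}-y_{i,n}\|^2 .
\end{aligned}
$$
The point $\vartheta_n$ is the mean of the points $\varpi_n-\sigma_n(\varpi_n-\Lambda_i\varpi_n)$. By Definition 1.1, the squared distance of each of these from $p$ is at most
$$\|\varpi_n-p\|^2-\sigma_n(1-\xi-\sigma_n)\|\varpi_n-\Lambda_i\varpi_n\|^2 .$$
Convexity of the squared norm and (ii) now give $\|\vartheta_n-p\|^2\le\|\eta_n-p\|^2-D_n$. Thus the rule is well defined, and $C:=\bigcap_nC_n$ contains $\Omega$.

**Step 2: along any subsequence,**
$$D_n\to0\ \text{ and }\ \eta_n\rightharpoonup x\quad\Longrightarrow\quad\vartheta_n-\eta_n\to0\ \text{ and }\ x\in\Omega. \tag{3.3}$$
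By (iii), $\|y_{i,n}-\eta_n\|^2\le2\lambda_{i,n}\|f_{i,n}\|^2$. So $D_n\to0$ implies that $f_{i,n}$, $y_{i,n}-\eta_n$, $z_{i,n}-y_{i,n}$ and $\varpi_n-\Lambda_i\varpi_n$ tend to $0$. Hence $\varpi_n-\eta_n\to0$ and $\vartheta_n-\eta_n\to0$. Demiclosedness gives $\Lambda_ix=x$. We also have
$$\frac{y_{i,n}-z_{i,n}}{\beta_{i,n}}\in\chi_i(z_{i,n}),\qquad\frac{f_{i,n}}{\beta_{i,n}}\in\Xi_i(\Upsilon\eta_n-f_{i,n}).$$
Since $\beta_{i,n}\ge a$, Lemma 2.1(i) gives $x\in\Theta$.

**Step 3: $w^{(n)}$ converges.** We show by induction on $k$ that the $k$-th triple changes only finitely often. Once all earlier triples have stopped changing, the $k$-th triple is never deleted, so $x_k$ and $w_k$ stay fixed. Each further change replaces $v_k$ by a point $P_{C_n}w_k$ at distance greater than $\tau(k)$ from it. By Lemma 2.1(iii), $\{P_{C_n}w_k\}_n$ is a Cauchy sequence. Hence there are only finitely many such changes.

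By Lemma 2.1(iii) again, the final triples form an infinite $C$-chain. Lemma 2.5 shows that its middle entries converge to a point $w^\dagger$ with
$$w^\dagger\in F(\zeta^\dagger),\qquad\zeta^\dagger:=P_Cw^\dagger .$$

All the chains that occur satisfy
$$\|x_0-v_0\|\le\|x_0-w_0\|+\operatorname{dist}(w_0,\Omega)+\tau_0 .$$
So (2.4) holds for all of them with one constant $A$. For fixed $s$ and large $n$, the chain at step $n$ agrees with the final chain through index $k_s$. Therefore $\|w^{(n)}-w^\dagger\|\le16A2^{-s}$ for large $n$, and $w^{(n)}\to w^\dagger$.

Put $d_n=\|\zeta_n-\zeta^\dagger\|$. The choice of $u_n$ gives
$$\|u_n-w^\dagger\|\le\operatorname{dist}(w^\dagger,F(\zeta_n))+2\|w^{(n)}-w^\dagger\|+\frac1n\le\varphi(d_n)+o(1). \tag{3.4}$$

**Step 4: $\zeta_n\to\zeta^\dagger$.** Since $\zeta^\dagger\in C$, condition (i) gives
$$\|\vartheta_n-\zeta^\dagger\|^2\le(d_n+\varepsilon_n)^2-D_n. \tag{3.5}$$
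We have $\varphi(d)\le(1-\kappa(1))d+1$ for all $d\ge0$. By (3.4) and (3.5), there is a constant $L$ with
$$d_{n+1}\le(1-\kappa(1)\alpha_n)d_n+L\alpha_n .$$
Hence $\{\zeta_n\}$, $\{\eta_n\}$, $\{\vartheta_n\}$ and $\{u_n\}$ are bounded, and $\zeta_{n+1}-\vartheta_n\to0$.

Use $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $x+y=\zeta_{n+1}-\zeta^\dagger$ and $y=\alpha_n(w^\dagger-\zeta^\dagger)$. By convexity, (3.4) and (3.5),
$$
\begin{aligned}
d_{n+1}^2&\le\alpha_n\|u_n-w^\dagger\|^2+(1-\alpha_n)\|\vartheta_n-\zeta^\dagger\|^2+2\alpha_n\langle w^\dagger-\zeta^\dagger,\zeta_{n+1}-\zeta^\dagger\rangle\\
&\le d_n^2-\alpha_n\big(d_n^2-\varphi(d_n)^2\big)+\alpha_n\Psi_n+o(\alpha_n),
\end{aligned}\tag{3.6}
$$
where
$$\Psi_n=2\langle w^\dagger-\zeta^\dagger,\zeta_{n+1}-\zeta^\dagger\rangle-\frac{1-\alpha_n}{\alpha_n}D_n .$$

We claim that $\limsup\Psi_n\le0$. Otherwise $\Psi_n\ge c>0$ along a subsequence, and there $D_n=O(\alpha_n)\to0$. Passing to a further subsequence, we may assume $\eta_n\rightharpoonup x$. By (3.3), $x\in\Omega\subset C$ and $\zeta_{n+1}\rightharpoonup x$. Then $c\le2\langle w^\dagger-\zeta^\dagger,x-\zeta^\dagger\rangle\le0$ by Lemma 2.1(ii), a contradiction.

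Fix $\epsilon>0$. For all $d\ge0$ we have $d^2-\varphi(d)^2\ge\kappa(\epsilon)(d^2-\epsilon^2)$. By (3.6), the numbers $\Pi_n=\max\{d_n^2-\epsilon^2,0\}$ therefore satisfy
$$\Pi_{n+1}\le(1-\kappa(\epsilon)\alpha_n)\Pi_n+o(\alpha_n).$$
Lemma 2.2 gives $\limsup d_n\le\epsilon$. Hence $\zeta_n\to\zeta^\dagger$, and $u_n\to w^\dagger$ by (3.4).

Finally, (3.5) gives $D_n\to0$, so $\zeta^\dagger\in\Omega$ by (3.3). Since $\zeta^\dagger=P_Cw^\dagger$ and $\Omega\subset C$, the pair $(\zeta^\dagger,w^\dagger)$ solves (3.1). ∎

We turn to the necessity of (1.1). The mapping constructed below assigns to $x$ the complement of a thin convex neighbourhood of $x$. For nearby points we compare the boundaries of the two neighbourhoods. For distant points their thinness is enough.

**Theorem 3.2.** *Let $\dim\Sigma_1\ge2$. Let $\varphi$ be a gauge such that $t-\varphi(t)=O(t^p)$ as $t\to0$ for some $p>5/3$, and suppose that* (1.1) *fails. Then there is a $\varphi$-contraction $F$ on $\Sigma_1$ with $x\notin F(x)$ for every $x$.*

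*Proof.* **Step 1: choice of scales.** We have $\kappa(t)=O(t^{p-1})$. For large $k$, let $a_k\in(0,1)$ be the largest number with $\kappa(a_k)=2^{-k-1}$. Then $a_k\downarrow0$, and $a_k\ge c\,2^{-k/(p-1)}$ for some $c>0$. Since $p>5/3$, we can choose $\omega\in(0,1/2)$ with $1+\omega>1/(p-1)$. Put
$$\ell_k=\min\Big\{1,\ \frac{2^k(a_k-a_{k+1})}{24}+2^{-\omega k}\Big\},\qquad W_i=6\sum_{k\ge i}2^{-k}\ell_k .$$
Then $W_i\le12\cdot2^{-i}$, and for large $i$
$$2W_i\le a_i/2+24\cdot2^{-(1+\omega)i}\le a_i. \tag{3.7}$$

We claim that $\sum\ell_k^2=\infty$. Otherwise the numbers $2^k(a_k-a_{k+1})$ are square summable. By Young's convolution inequality, so are the numbers
$$2^ia_i=\sum_{k\ge i}2^{i-k}\cdot2^k(a_k-a_{k+1}).$$
But $\int_{a_{i+1}}^{a_i}t\,\kappa(t)^{-2}dt\le8(2^ia_i)^2$, so (1.1) would hold.

Put $\mu_k=k^22^{-k}$. Since $\ell_k^2\ge2^{-2\omega k}$ and $2\omega<1$, we can fix $K\ge2$ so that (3.7) holds for $i\ge K$ and, for $k\ge K$,
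$$\mu_k\le\tfrac18,\qquad8k\mu_k\le\ell_{k+1}^2,\qquad48\sqrt{k+1}\,2^{-k}\le\ell_{k+1}^2 .$$
Let $R_{K-1}=0$ and $R_k=(\ell_K^2+\dots+\ell_k^2)^{1/2}$. Then $R_k^2\le k$ and $R_k\uparrow\infty$. The choice of $K$ gives, for $k\ge K$,
$$\frac{R_k^2}{1-4\mu_k}\le R_k^2(1+8\mu_k)\le R_{k+1}^2,\qquad R_{k+1}-R_k\ge\frac{\ell_{k+1}^2}{2\sqrt{k+1}}\ge2W_k. \tag{3.8}$$
Let $\mathbb B_k$ be the closed ball of radius $R_k$ about $0$.

**Step 2: a family of Lipschitz functions.** For a unit vector $e$ and $k\ge K$, define the McShane-type envelope
$$g_{e,k}(x)=\sup_{y\in\mathbb B_k}\big[\langle y,e\rangle-(1-\mu_k)\|y-x\|\big],$$
and put
$$s_{e,k}(x)=\max\{0,\ g_{e,k}(x)-\langle x,e\rangle\},\qquad b_e(x)=\langle x,e\rangle+\sum_{k\ge K}k^{-2}s_{e,k}(x).$$
The series converges because $s_{e,k}(x)\le\mu_k(R_k+\|x\|)$.

The function $g_{e,k}$ is $(1-\mu_k)$-Lipschitz and majorizes $\langle\cdot,e\rangle$ on $\mathbb B_k$. Hence $\langle\cdot,e\rangle+s_{e,k}=\max\{\langle\cdot,e\rangle,g_{e,k}\}$ is $1$-Lipschitz on $\Sigma_1$ and $(1-\mu_k)$-Lipschitz on $\mathbb B_k$. Since $\sum_{k\ge K}k^{-2}<1$, the function $b_e$ is a convex combination of these functions and $\langle\cdot,e\rangle$. Therefore
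$$b_e\text{ is }(1-2^{-k})\text{-Lipschitz on }\mathbb B_k. \tag{3.9}$$
If $\|x\|<R_k$, the choice $y=x+(R_k-\|x\|)e$ gives
$$b_e(x)-\langle x,e\rangle\ge2^{-k}(R_k-\|x\|). \tag{3.10}$$

Next we show that, for $i\ge K$,
$$b_e(x)\le W_i\qquad\text{if }x\perp e\text{ and }R_{i-1}\le\|x\|<R_i. \tag{3.11}$$
Suppose that $y=x+th\in\mathbb B_k$, with $t>0$ and $\|h\|=1$, gives a positive value in the definition of $g_{e,k}(x)$. That value is $t(\langle h,e\rangle-1+\mu_k)\le\mu_kt$. Its positivity means $\langle h,e\rangle>1-\mu_k$, so the component of $h$ orthogonal to $e$ has norm at most $\sqrt{2\mu_k}$. Hence
$$R_k^2\ge\|x\|^2-2t\|x\|\sqrt{2\mu_k}+t^2\ge(1-4\mu_k)\|x\|^2+t^2/2 .$$
By (3.8), $t^2\le2\max\{R_{k+1}^2-\|x\|^2,0\}$. Thus $s_{e,k}(x)=0$ for $k<i-1$, and $s_{e,k}(x)\le\sqrt2\mu_k(\ell_i+\dots+\ell_{k+1})$ for $k\ge i-1$. Summing over $k$ gives
$$b_e(x)\le\sqrt2\sum_{k\ge i-1}2^{-k}\sum_{m=i}^{k+1}\ell_m=4\sqrt2\sum_{m\ge i}2^{-m}\ell_m\le W_i .$$

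**Step 3: the mapping.** Define
$$F(x)=\overline{\bigcup_{\|e\|=1}\{u:\langle u,e\rangle\ge b_e(x)\}} .$$
The bound (3.10) does not depend on $e$, and $R_k\to\infty$. Hence $\operatorname{dist}(x,F(x))>0$ for every $x$.

Let $y\in\Sigma_1$, with $R_{i-1}\le\|y\|<R_i$. Since $\dim\Sigma_1\ge2$, for any $u$ there is a unit vector $e'\perp y$ with $\langle u,e'\rangle\ge0$. By (3.11), $u+W_ie'\in F(y)$. By (3.7), $\kappa(2W_i)\le1/2$. Therefore
$$\operatorname{dist}(u,F(y))\le W_i\le\varphi(2W_i)\qquad\text{for every }u\in\Sigma_1. \tag{3.12}$$

Now let $t=\|x-y\|>0$, and let $u$ satisfy $\langle u,e\rangle\ge b_e(x)$ for some unit vector $e$. If $t>2W_i$, then (3.12) gives $\operatorname{dist}(u,F(y))\le\varphi(t)$. If $t\le2W_i$, then $x,y\in\mathbb B_{i+1}$ by (3.8), and $\kappa(t)\le2^{-i-1}$ by (3.7). In that case (3.9) gives
$$\operatorname{dist}(u,F(y))\le|b_e(y)-b_e(x)|\le(1-2^{-i-1})t\le\varphi(t).$$
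The estimate passes to the closure, so $F$ is a $\varphi$-contraction. ∎

**Corollary 3.3.** *Let $\dim\Sigma_1\ge2$. Let $\varphi$ be a gauge such that $t-\varphi(t)$ is regularly varying at $0$, or is $O(t^p)$ for some $p>5/3$. The following are equivalent.*

(a) *Condition* (1.1) *holds.*

(b) *For every $\varphi$-contraction $F$, and all data, parameters and initial points as in Theorem 3.1, the points $u_n\in F(\zeta_n)$ can be chosen so that $\{\zeta_n\}$ converges strongly to some $\zeta^\dagger\in P_\Omega(F(\zeta^\dagger))$.*

(c) *Every $\varphi$-contraction on $\Sigma_1$ has a fixed point.*

*Proof.* Theorem 3.1 gives (a)⇒(b). For (b)⇒(c), take $\chi_i=0$, $\Xi_i=0$ and $\Lambda_i=I$, so that $\Omega=\Sigma_1$.

Suppose that (a) fails. If $t-\varphi(t)$ is regularly varying, its index must then be at least $2$, so it is $O(t^{7/4})$. Under either hypothesis, Theorem 3.2 shows that (c) fails. ∎

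**Example 3.4.** Let $\varphi(t)=t-t^2\log^b(1/t)$ for small $t$, continued by a tangent line. Near $0$ the integrand in (1.1) is $1/(t\log^{2b}(1/t))$. So (a)–(c) hold exactly when $b>1/2$.

For comparison, put $t_k=\varphi^k(t)$. Then $t_{k+1}/t_k\to1$, so $\int_{t_{k+1}}^{t_k}ds/\kappa(s)\sim t_k$. Hence $\sum t_k<\infty$ exactly when $b>1$.

**Remark 3.5.** The range $1/2<b\le1$ cannot be reached by arguments valid in all Banach spaces. Suppose that $\int_0^1ds/\kappa(s)=\infty$. Choose $g(0)>0$ with $\kappa(g(0))\le1/2$ and solve $g'=-2\kappa(2g)$. The solution stays positive on $[0,\infty)$. On $\ell^1$ put
$$F(x)=\{u:\|u-x\|\ge g(\|u\|)\}.$$
This mapping has nonempty closed values and no fixed point. We check that it is a $\varphi$-contraction.

Let $u\in F(x)$ and $y\neq x$. Put $c=g(\|u\|)$, $m=\min\{\|x-y\|,c\}$ and $s=\varphi(m)\ge m/2$. Either $g(\|u\|+s)\le c/2$, or the differential equation gives $c-g(\|u\|+s)\ge2\kappa(c)s$. In both cases
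$$g(\|u\|+s)\le c-\kappa(m)m=c-m+s\le\|u-y\|+s .$$
Let $s'>s$ and let $e_n$ be the unit vectors of $\ell^1$. Then $\|u+s'e_n\|\to\|u\|+s'$ and $\|u+s'e_n-y\|\to\|u-y\|+s'$. So $u+s'e_n\in F(y)$ for large $n$. Thus $\operatorname{dist}(u,F(y))\le s\le\varphi(\|x-y\|)$.

**Remark 3.6.** If $F$ is single-valued, then $u_n=F(\zeta_n)$ and the chains need not be computed. With $\varphi(t)=\rho t$, Theorem 3.1 is then [16, Theorem 3.1], under the bounds in (ii) and (iii).

Not all of these bounds are listed in [16], but some such bounds are needed. For example, on $\mathbb R$ take $\Upsilon=\Lambda_i=I$, $\chi_i=0$ and $F\equiv1$. Let $\Xi_i$ be the normal cone of $\{0\}$ and let $\lambda_{i,n}=\alpha_n$. Then $\zeta_{n+1}=\alpha_n+(1-\alpha_n)^2\zeta_n+o(\alpha_n)$, so $\zeta_n\to1/2$, while $\Omega=\{0\}$.

For set-valued $F$, the rule uses no additional evaluations of the resolvents or of the $\Lambda_i$. It does need additional selections from $F$, growing memory and projections onto polyhedra. We claim no rate of convergence.

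**Remark 3.7.** Reich [17] proved that a compact-valued mapping of a complete metric space has a fixed point if
$$H(Fx,Fy)\le k(d(x,y))\,d(x,y)\qquad(x\ne y),$$
where $H$ is the Hausdorff distance, $k<1$, and $\limsup_{r\to t^+}k(r)<1$ for every $t>0$. He asked in [18] whether closed bounded values suffice.

Apply Theorem 3.2 in $\mathbb R^2$ with $\varphi(t)=t/(1+t)$, and use the complete bounded metric $d(x,y)=\min\{\|x-y\|,1\}$. By (3.7) and (3.12), $\operatorname{dist}(u,F(y))\le\varphi(1)$ for all $u$ and $y$. Reich's condition therefore holds for $d$ with $k(t)=1/(1+t)$, and the answer to his question is negative. We make no priority claim for this consequence.

The values in Theorem 3.2 are unbounded in norm. We have not determined the exact condition on $\varphi$ for norm-bounded values, or for gauges outside the scope of Corollary 3.3.
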